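# The Ambiguity Set Determines the Subproblem Complexity of Distributionally Robust Linear Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Mehrotra showed that the worst-case expectation of $K$ nonnegative linear ratios can be minimized over a polytope with $O(\epsilon^{-K/2})$ second order cone programs. We replace the number of scenarios in this exponent by a dimension of the ambiguity set. If the set is defined only by $\ell$ moment conditions, normalization included, then $2\ell(6/\epsilon)^{\ell-1}$ quasiconvex subproblems give relative error $\epsilon$, independently of $K$ and of the data. For fixed $\ell$ and polyhedral conditions, we obtain a fully polynomial approximation scheme. For a uniform reference distribution and denominators of bounded range, the exponent falls to $\lceil\alpha K\rceil/2$ for conditional value-at-risk with tail probability $\alpha$, and to $\lceil(1-\Delta)K\rceil/2$ for a total variation ball of radius $\Delta$. These results are cases of one general bound. We also prove lower bounds for algorithms that access the polytope only through quasiconvex subproblems. With unrestricted denominators, the deterministic complexity of every compact convex ambiguity set equals a covering number exactly. The exponent of the general bound remains optimal, in the worst case over the ambiguity sets it covers, for denominators in $[1,2]$.

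**Key words.** Distributionally robust optimization, linear fractional programming, second order cone approximations, covering numbers, oracle complexity

**AMS subject classifications.** 90C26, 90C32, 90C60

## 1. Introduction

Let $u_k,z_k$, $k\in[K]$, be affine functions, and put $\gamma_k(x):=u_k(x)/z_k(x)$. The subject of this paper is the problem

$$
\vartheta^*:=\min_{x\in\mathcal X}F(x),\qquad F(x):=\sigma(\gamma(x)),\qquad \sigma(g):=\max_{p\in\mathcal U}p^Tg, \tag{1.1}
$$

under the following assumptions.

- (A1) $\mathcal X\subset\mathbb R^n$ is a nonempty polytope.
- (A2) $u_k\ge0$ on $\mathcal X$ for every $k$.
- (A3) $z_k>0$ on $\mathcal X$ for every $k$.
- (A4) The *ambiguity set* $\mathcal U\subset\mathbb R^K_+$ is nonempty, compact and convex, and no coordinate vanishes on all of $\mathcal U$.

The last requirement can always be met by deleting scenarios. The function $\sigma$ is monotone and sublinear, and
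$$B:=\{g\in\mathbb R^K_+:\sigma(g)\le1\}$$
is compact with nonempty interior.

By linear programming (LP) duality, the model of Kim and Mehrotra [14] is the case in which $\mathcal U$ is the convex hull of $\{p\ge0:Hp=f\}$ and the rows of a nonnegative matrix. Their main theorem [14, Theorem 5.2] bounds the iterations of a branch and bound method, each of which solves two second order cone programs (SOCPs). For absolute error $\epsilon$, the bound is a product of $K$ data-dependent factors of order $\epsilon^{-1/2}$. Its exponent is thus $K/2$ for every ambiguity set.

Throughout, $0<\epsilon\le1$, and $x\in\mathcal X$ is *$\epsilon$-optimal* if $F(x)\le(1+\epsilon)\vartheta^*$. Dividing an absolute tolerance by any positive upper bound on $\vartheta^*$ converts it to a relative one, so our exponents are directly comparable with $K/2$.

After rescaling each pair $(u_k,z_k)$, we assume that $1\le z_k\le\kappa$ on $\mathcal X$, and we set
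$$\Lambda:=\min\{1+\ln\kappa,\ 1/\epsilon\}.$$
Such bounds come from $2K$ preliminary LPs, which are not counted, as in [14]. The subproblem bounds below that do not involve $\Lambda$ do not need these LPs.

### 1.1. Contributions

A worst-case distribution often gives most scenarios probability zero. Their ratios can be raised, without changing the objective, until they lie in a subspace of small dimension. Roughly, $\mathcal U$ has *type $(\ell,s)$ with $m$ pieces* if all but $s$ ratios can be raised into an $\ell$-dimensional subspace, with $m$ possible configurations (Definition 3.1). Put

$$
T:=\begin{cases}\epsilon^{-(\ell-1)},&s=0,\\ \epsilon^{-\ell}(\Lambda/\epsilon)^{(s-1)/2},&s\ge1.\end{cases} \tag{1.2}
$$

Our main result, Theorem 5.2, finds an $\epsilon$-optimal solution with $m\,2^{O(\ell+s)}\,T$ subproblems. For polyhedral $\mathcal U$, each subproblem is an SOCP or a quasiconvex min-max fractional program. The table lists the consequences for three families, for each of which the exponent in [14] is $K/2$. In the last two rows the reference distribution is uniform and $d\ge2$.

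| Ambiguity set | Number of subproblems |
|---|---|
| Moment conditions of rank $\ell$ | $2\ell(6/\epsilon)^{\ell-1}$ |
| Conditional value-at-risk (CVaR), $d=\lceil\alpha K\rceil$ | $\binom K{d-1}2^{O(d)}\Lambda^{d/2-1}\epsilon^{-d/2}$ |
| Total variation, $d=\lceil(1-\Delta)K\rceil$ | $\binom K{d-1}2^{O(d)}\Lambda^{d/2-1}\epsilon^{-d/2}$ |

For fixed $\ell$ and polyhedral moment conditions, the running time is polynomial in $1/\epsilon$ and the input length, with $K$ part of the input (Corollary 6.2). For Wasserstein balls, $K$ can be replaced by a number of clusters (Proposition 6.4).

The lower bounds concern algorithms that access $\mathcal X$ only by solving quasiconvex problems over it or over its conic hull. The method of [14] is such an algorithm.

- With $\kappa$ unrestricted, the optimal deterministic number of subproblems is exactly a covering number $N_\epsilon(\mathcal U)$, for every $\mathcal U$ and $\epsilon$ (Theorem 7.2). For every set $\{p\ge0:Hp=f\}$ satisfying (A4), this number is at least $\epsilon^{-(\operatorname{rank}H-1)}$.
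- For all $\ell,s,\epsilon$ and $\kappa\ge2$, some set of type $(\ell,s)$ with one piece requires $2^{-O(\ell+s)}T$ subproblems, even with randomization (Theorem 7.5).
- For CVaR and total variation with $\kappa=2$, the optimal exponent lies in $[(d-1)/2,\,d/2]$. Its distance from $d/2$ tends to zero as $K-d\to\infty$ (Theorem 7.5).

Every ambiguity set has type $(0,K)$, so for bounded $\kappa$ the exponent is never worse than $(K-1)/2$. That saving of one dimension comes from classical homogenization. The contribution here is the dependence on $\mathcal U$.

### 1.2. Organization of this Paper

Section 2 reviews earlier work. Section 3 develops the approximations, Section 4 states the algorithm, and Section 5 analyzes it. Section 6 treats specific ambiguity sets, and Section 7 proves the lower bounds. Three proofs are deferred to Appendix A.

## 2. Literature Review

### 2.1. Linear Fractional Programming

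One linear ratio is minimized by an LP after the homogenization of Charnes and Cooper [6]. Minimizing the largest of several ratios is a quasiconvex problem [7], whereas minimizing a sum of two is NP-hard [17]. Approximation schemes for sums of ratios were given by Depetrini and Locatelli [9] and, for combinatorial feasible sets, by Mittal and Schulz [18]. Their running times are exponential in the number of ratios.

The dominating sets used below are related to the polyblocks of Phuong and Tuy [20] and to approximate Pareto sets [19]. We apply the idea to the unit ball of $\sigma$, which makes the cover independent of the data.

### 2.2. Distributionally Robust Optimization

The closest work is [14], from which we take the use of secants to relax the constraint $u_k\le\gamma_kz_k$. Dey, Kim and Mehrotra [10] extend that method to convex-concave ratios. Bose, Sinha and Mai [4] treat a variance-regularized sum of fractions by mixed-integer conic programming and scenario clustering. Liu, Meskarian and Xu [15] study moment ambiguity for a single reward-risk ratio, which is a different problem from an expectation of ratios. We know of no earlier bound for (1.1) whose exponent depends on the structure of $\mathcal U$.

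Several tools come from other areas. Guessing a threshold for the largest coordinates is standard in ordered optimization [5]. Lemma 7.1 adapts the hiding sets of Kaibel and Weltge [13] and the midpoint argument of Lubin, Vielma and Zadik [16]. The recursion in Lemma A.1 is in the spirit of Assouad's embedding [1].

## 3. Second Order Cone Approximations

### 3.1. Reformulations

We identify $\mathbb R^S$, for $S\subseteq[K]$, with a coordinate subspace of $\mathbb R^K$, and write $\bar S=[K]\setminus S$. A *majorant* of $g\ge0$ is a vector $g'\ge g$ with $\sigma(g')=\sigma(g)$.

**Definition 3.1.** The set $\mathcal U$ has *type $(\ell,s)$ with $m$ pieces* if there are sets $S_i\subseteq[K]$ of size $s$ and linear subspaces $V_i\subseteq\mathbb R^{\bar S_i}$ of dimension at most $\ell$, for $i\in[m]$, such that every $g\ge0$ has a majorant in some $\mathbb R^{S_i}\oplus V_i$.

Problem (1.1) is then equivalent to minimizing $\sigma(g)$ subject to $x\in\mathcal X$ and $u_k(x)\le g_kz_k(x)$ for all $k$, with $g$ in one of the pieces. We will discretize the component of $g$ in $V_i$ and relax the constraints indexed by $S_i$.

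### 3.2. Dominating Sets

A set $\mathcal G\subseteq(1+\epsilon)B$ is *$\epsilon$-dominating* if every $g\in B$ satisfies $g\le v$ for some $v\in\mathcal G$. Let $N_\epsilon(\mathcal U)$ be the least size of such a set. Rounding upward inside a subspace is possible at a cost that depends only on its dimension and the accuracy.

**Proposition 3.2.** *Let $W\subseteq\mathbb R^K$ be a subspace of dimension at most $d$, let $D=B\cap W$, and let $0<\eta\le1$.*

1. *There is a set $\mathcal N\subseteq(1+\eta)D$ of size at most $(6/\eta)^d$ such that every $g\in D$ has some $v\in\mathcal N$ with $v-g\in\eta D$.*
2. *If this is required only when $\sigma(g)=1$, then $2d(6/\eta)^{d-1}$ points suffice.*

*Proof.* See Appendix A.1. ∎

Suppose $\mathcal U$ has type $(\ell,s)$ with $m$ pieces. Scale a nonzero $g\in B$ up to $\sigma(g)=1$, pass to a majorant, and apply part 2 in its piece. This gives

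$$
N_\epsilon(\mathcal U)\le 2md(6/\epsilon)^{d-1},\qquad d=\ell+s. \tag{3.1}
$$

### 3.3. Secant Approximations

Let $q\ge2$ be a power of two, and let $h>0$ and $\omega\in\mathbb R$. Let $t\mapsto\mu+\nu t$ be the secant of $t^{1/q}$ on $[e^{-\omega-h},e^{-\omega}]$, so that $\mu,\nu>0$. We replace $u\le az$ by the convex constraint

$$
\mu u+\nu a^{1-q}\le z^{1-1/q}. \tag{3.2}
$$

**Proposition 3.3.** *Let $u\ge0$ and $a,z>0$.*

1. *If $u\le az$ and $\ln z+q\ln a\in[\omega,\omega+h]$, then (3.2) holds.*
2. *If (3.2) holds, then $\bigl(1-h^2/(8q)\bigr)u\le az$.*

*Proof.* See Appendix A.2. ∎

With auxiliary variables $y,y'\ge0$, constraint (3.2) becomes
$$\mu u+\nu y\le y',\qquad y'\le z^{1-1/q},\qquad 1\le y^{1/q}a^{1-1/q}.$$
Each of the last two inequalities is represented by a chain of $\log_2q$ three-dimensional second order cones, in the standard way [3].

## 4. Covering Algorithm

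### 4.1. Min-Max Fractional Program

For $g\ge0$, consider

$$
\min\{\theta\ge0:\ u_k(x)\le\theta g_kz_k(x)\ \ (k\in[K]),\ \ x\in\mathcal X\}. \tag{4.1}
$$

This problem is quasiconvex, and for fixed $\theta$ it is an LP feasibility problem. Its minimum is attained whenever it is feasible. The procedure $\mathrm{DOM}(\mathcal G)$ solves (4.1) for each $g\in\mathcal G$ and returns the minimizer $x$ with the smallest value of $F$.

### 4.2. Second Order Cone Program

Let $\widehat{\mathcal X}:=\{(\tau x,\tau):x\in\mathcal X,\ \tau\ge0\}$, and extend $u_k,z_k$ homogeneously to this polyhedral cone. Let $q$ be the power of two in $[2\Lambda,4\Lambda)$, and set
$$\eta:=\epsilon/6,\qquad h:=\sqrt{8q\eta}.$$

Fix a piece $(S,V)$ with $s\ge2$. Let $\bar g$ maximize $\prod_{k\in S}g_k$ over $B\cap\mathbb R^S$. Then $\bar g_k>0$ for $k\in S$. The first order condition for the logarithm of this product, together with the monotonicity of $\sigma$, gives

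$$
\sum_{k\in S}g_k/\bar g_k\le s\qquad\text{for all }g\in B. \tag{4.2}
$$

Let $\mathcal N$ be the set from part 1 of Proposition 3.2 for $V$ and $\eta$, and let
$$
\mathcal I:=\Bigl\{j\in\mathbb Z_+^S:\ \min_kj_k=0,\ \ \sum_kj_k\le3s\sqrt{\Lambda/\epsilon}\Bigr\}.
$$
For $v\in\mathcal N$ and $j\in\mathcal I$, let $\mu_k,\nu_k$ be the secant coefficients for $\omega=j_kh$. The corresponding subproblem is

$$
\begin{aligned}
\min\quad&\sigma(g)\\
\text{subject to}\quad&\mu_k\Bigl(z_k(\hat x)+\frac{u_k(\hat x)}{\bar g_k}\Bigr)+\nu_k\Bigl(1+\frac{g_k}{\bar g_k}\Bigr)^{1-q}\le z_k(\hat x)^{1-1/q},&&k\in S,\\
&u_k(\hat x)\le v_kz_k(\hat x),\quad g_k=v_k,&&k\in\bar S,\\
&\hat x=(y,\tau)\in\widehat{\mathcal X},\quad g\ge0.
\end{aligned} \tag{4.3}
$$

This is a convex program, and an SOCP when $\mathcal U$ is a polytope. The first constraint excludes $\hat x=0$, so each feasible point yields $x=y/\tau\in\mathcal X$. It also implies $\mu_kz_k\le z_k^{1-1/q}$, which bounds $\tau$. Hence the minimum is attained whenever (4.3) is feasible.

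### 4.3. Main Loop

**Algorithm 4.1.** The input includes the pieces of a type $(\ell,s)$ for $\mathcal U$.

1. If $s\le1$ or $\Lambda=1/\epsilon$, run DOM on the $\epsilon$-dominating set behind (3.1) and return its output.
2. Run DOM on the $1$-dominating set behind (3.1), obtaining $x^0$. If $F(x^0)=0$, return $x^0$. Otherwise divide all numerators by $F(x^0)$.
3. Solve (4.3) for every piece and every $(v,j)\in\mathcal N\times\mathcal I$. Return the resulting point $x$ with the smallest value of $F$.

The covering sets depend only on $\mathcal U$, $\epsilon$ and $\kappa$, so constructing them requires no access to $\mathcal X$. Section 5 counts subproblems and does not charge for this construction. Corollary 6.2 accounts for the entire running time.

## 5. Convergence Analysis

We first bound the optimality gap of DOM.

**Theorem 5.1.** *If $\mathcal G$ is $\epsilon$-dominating, then $\mathrm{DOM}(\mathcal G)$ returns an $\epsilon$-optimal solution. Thus $N_\epsilon(\mathcal U)$ problems (4.1) suffice for every instance satisfying (A1)–(A4).*

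*Proof.* Let $x^*$ be optimal. Some $g\in\mathcal G$ satisfies $\gamma(x^*)\le\vartheta^*g$. This also holds when $\vartheta^*=0$, since then $\gamma(x^*)=0$. For this $g$, the value of (4.1) is at most $\vartheta^*$. Its minimizer satisfies $\gamma(x)\le\vartheta^*g$, and so $F(x)\le\vartheta^*\sigma(g)\le(1+\epsilon)\vartheta^*$. ∎

**Theorem 5.2.** *Assume (A1)–(A4) and $1\le z_k\le\kappa$ on $\mathcal X$. Let $\mathcal U$ have type $(\ell,s)$ with $m$ pieces, and put $d=\ell+s$. Algorithm 4.1 returns an $\epsilon$-optimal solution after at most*
$$3md\,36^{d-1}\,T$$
*subproblems of the forms (4.1) and (4.3), where $T$ is given by (1.2).*

*Proof.* In Step 1 we have $T=\epsilon^{-(d-1)}$, and the claim follows from (3.1) and Theorem 5.1. A point returned in Step 2 is optimal. Suppose therefore that Step 3 is reached. Then $s\ge2$ and $\ln\kappa\le\Lambda\le q/2$. By Theorem 5.1, the rescaled problem has $1/2\le\vartheta^*\le1$.

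*One subproblem has a small value.* Let $x^*$ be optimal, and let $g^*\in\mathbb R^S\oplus V$ be a majorant of $\gamma(x^*)$. Then $g^*\in B$ and $g^*_{\bar S}\in B\cap V$. Choose $v\in\mathcal N$ with $v-g^*_{\bar S}\in\eta B$. The vector $g=g_S^*+v$ satisfies $g\ge\gamma(x^*)$ and $\sigma(g)\le\vartheta^*+\eta$.

For $k\in S$, put $w_k=\ln z_k(x^*)+q\ln(1+g_k^*/\bar g_k)\ge0$. By (4.2),
$$
\frac1h\sum_{k\in S}w_k\le\frac{s(\ln\kappa+q)}h\le\frac{3s}2\sqrt{\frac{3q}{4\epsilon}}\le3s\sqrt{\Lambda/\epsilon}.
$$
Set $\tau=\exp(-\min_kw_k)\le1$ and $j_k=\lfloor(w_k+\ln\tau)/h\rfloor$. Then $j\in\mathcal I$.

At $\hat x=(\tau x^*,\tau)$, apply part 1 of Proposition 3.3 with
$$u=z_k(\hat x)+u_k(\hat x)/\bar g_k,\qquad a=1+g_k/\bar g_k,\qquad z=z_k(\hat x).$$
Here $u\le az$, and $\ln z+q\ln a=w_k+\ln\tau\in[j_kh,j_kh+h]$. Thus $(\hat x,g)$ is feasible for (4.3) with these $v$ and $j$, and that problem has value at most $\vartheta^*+\eta$.

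*Its solution is $\epsilon$-optimal.* Let $(y,\tau,g)$ now denote an optimal solution of this subproblem, and let $x=y/\tau$. Since $h^2/(8q)=\eta$, part 2 of Proposition 3.3 gives
$$(1-\eta)\bigl(1+\gamma_k(x)/\bar g_k\bigr)\le1+g_k/\bar g_k,\qquad k\in S.$$
For $k\in\bar S$ we have $\gamma_k(x)\le g_k$. Together these give $(1-\eta)\gamma(x)\le g+\eta\bar g$. Using $\sigma(\bar g)\le1$, $\vartheta^*\ge1/2$ and $\eta\le1/6$, we obtain
$$
F(x)\le\frac{\vartheta^*+2\eta}{1-\eta}\le\frac{1+4\eta}{1-\eta}\,\vartheta^*\le(1+6\eta)\vartheta^*=(1+\epsilon)\vartheta^*.
$$

*Counting.* Step 2 solves at most $2md\,6^{d-1}$ problems. For each piece, $|\mathcal N|\le(36/\epsilon)^\ell$. With $R=\lfloor3s\sqrt{\Lambda/\epsilon}\rfloor$,
$$
|\mathcal I|\le s\binom{R+s-1}{s-1}\le s\Bigl(e+\frac{eR}{s-1}\Bigr)^{s-1}\le s\bigl(20\sqrt{\Lambda/\epsilon}\bigr)^{s-1}.
$$
Step 3 therefore solves at most $md\,36^{d-1}T$ problems. Since $T\ge1$, the bound follows. ∎

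## 6. Distributionally Robust Linear Fractional Programming

### 6.1. Moment-based Ambiguity Sets

Consider a set satisfying (A4) of the form

$$
\mathcal U=\{p\ge0:Hp\in\mathcal C\},\qquad\operatorname{rank}H=\ell, \tag{6.1}
$$

where $\mathcal C$ is convex. The normalization of $p$ is included among the conditions. This form covers the set $\{p\ge0:Hp=f\}$ of [14], interval bounds on moments, and the mean-covariance sets of [8].

**Proposition 6.1.** *The set (6.1) has type $(\ell,0)$ with one piece, so $N_\epsilon(\mathcal U)\le2\ell(6/\epsilon)^{\ell-1}$. If $\mathcal C$ is a single point, then also $N_\epsilon(\mathcal U)\ge\epsilon^{-(\ell-1)}$.*

*Proof.* Let $V$ be the row space of $H$. We may replace $\mathcal C$ by the compact convex set $H\mathcal U$. For $g\ge0$, LP duality and the minimax theorem give
$$
\sigma(g)=\max_{y\in\mathcal C}\ \min_{H^T\pi\ge g}y^T\pi=\inf_{H^T\pi\ge g}\ \max_{y\in\mathcal C}y^T\pi=\inf\{\sigma(v):v\in V,\ v\ge g\}.
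$$
The last infimum is attained because $B$ is compact. Thus $g$ has a majorant in $V$, and (3.1) applies.

If $\mathcal C$ is a point, then $\sigma$ is linear on $V$. A majorant of $\mathbf 1$ is strictly positive, so $Q=\{g\in V:g\ge0,\ \sigma(g)=1\}$ has dimension $\ell-1$. By passing to majorants and scaling up, we may assume that every member $v$ of a smallest dominating set lies in $(1+\epsilon)Q$. If $g\in Q$ and $g\le v$, then $g\in v-\epsilon Q$. Comparing $(\ell-1)$-dimensional volumes gives the lower bound. ∎

**Corollary 6.2.** *Fix $\ell$. Suppose all data are rational, and $\mathcal X$ and the set $\mathcal C$ in (6.1) are given by linear inequalities. Then an $\epsilon$-optimal solution can be computed in time $\epsilon^{-(\ell-1)}$ times a polynomial in the input length and $\log(1/\epsilon)$.*

*Proof.* The set $D=B\cap V$ spans $V$, and by duality linear optimization over $D$ is an LP of polynomial size. Awerbuch and Kleinberg [2] show that, for a compact set spanning an $\ell$-dimensional space, $O(\ell^2\log 2\ell)$ linear optimizations produce points $b^1,\dots,b^\ell$ of the set in terms of which every point of the set has coefficients in $[-2,2]$. Compute such points for $D$.

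Put $L=\lceil\ell/\epsilon\rceil$. List the nonnegative vectors $\sum_it_ib^i$ with $t\in L^{-1}\mathbb Z^\ell$ and $\|t\|_\infty=2$. There are at most $2\ell(4L+1)^{\ell-1}$ of them.

Given $g\in D$ with $\sigma(g)=1$, choose $\lambda\ge1$ so that the coefficients of $\lambda g$ have maximum absolute value $2$, and round them up to the grid. The result $v$ is on the list, and $v-\lambda g\in\epsilon D$. Hence $v/\lambda\ge g$ and $\sigma(v/\lambda)\le1+\epsilon$. Scaling the vector in (4.1) does not change the minimizers $x$, so the proof of Theorem 5.1 applies to the list.

Finally, replacing each $z_k(x)$ by $\kappa$ turns (4.1) into an LP. If this LP is infeasible, so is (4.1). If it has value $\theta_0$, the value of (4.1) lies in $[\theta_0,\kappa\theta_0]$. Bisection then solves (4.1) within a factor $1+\epsilon$ using $O(\log(2\kappa/\epsilon))$ LPs, and $\log\kappa$ is polynomial in the input length. Running the procedure with $\epsilon/3$ proves the claim. ∎

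Upper bounds on individual probabilities lead to a mixed type. Suppose $\mathcal C$ is a polytope that enforces $\mathbf 1^Tp=1$, and add the constraints $p\le\bar p$, where all $\bar p_k\ge1/s$ for an integer $s\le K$. For $g\ge0$, LP duality gives $\pi$ and $w\ge0$ with
$$g':=H^T\pi+w\ge g,\qquad \sigma(g')\le\max_{y\in\mathcal C}y^T\pi+\bar p^Tw=\sigma(g).$$
By complementary slackness, $w$ has at most $s$ nonzero entries. The set therefore has type $(\ell,s)$ with $\binom Ks$ pieces.

### 6.2. Total Variation and CVaR Ambiguity Sets

Write $g_{[1]}\ge\dots\ge g_{[K]}$ for the sorted entries of $g$, and suppose that

$$
\sigma(g)=\sum_{i=1}^d\omega_ig_{[i]},\qquad\omega_1\ge\dots\ge\omega_d>0. \tag{6.2}
$$

For $0<\alpha\le1$, the CVaR set consists of the probability vectors with $p_k\le1/(\alpha K)$. It has the form (6.2) with $d=\lceil\alpha K\rceil$.

A probability vector is within total variation distance $\Delta<1$ of the uniform distribution exactly when it equals $p'+p''$, where $0\le p'\le\mathbf 1/K$ has mass $1-\Delta$ and $p''\ge0$ has mass $\Delta$. Maximizing over $p'$ and $p''$ separately gives (6.2) with $d=\lceil(1-\Delta)K\rceil$.

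When $d=1$, a single problem (4.1) solves (1.1).

**Proposition 6.3.** *If (6.2) holds with $d\ge2$, an $\epsilon$-optimal solution can be found with at most*
$$3d\,36^{d-1}\binom K{d-1}\Lambda^{d/2-1}\epsilon^{-d/2}$$
*subproblems.*

*Proof.* Keep $d-1$ largest entries of $g$ and raise all others to $g_{[d]}$. The result is a majorant that is constant outside a set of size $d-1$. So $\mathcal U$ has type $(1,d-1)$ with $\binom K{d-1}$ pieces, and Theorem 5.2 applies. ∎

### 6.3. Wasserstein Ambiguity Sets

**Proposition 6.4.** *Let $\mathcal U$ be the $1$-Wasserstein ball of radius $\Delta>0$ around a distribution $p^*$, for a metric on $[K]$. If $[K]$ can be partitioned into $\ell$ clusters of diameter at most $\epsilon\Delta/3$, then $N_\epsilon(\mathcal U)\le2\ell(18/\epsilon)^{\ell-1}$.*

*Proof.* Let $g\in B$. By LP duality, there is $\nu\ge0$ with
$$\sigma(g)=\nu\Delta+\sum_jp_j^*g_j',\qquad g_j':=\max_i\bigl(g_i-\nu\operatorname{dist}(i,j)\bigr)\ge g_j.$$
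In particular $\nu\le1/\Delta$. The vector $g'$ is $\nu$-Lipschitz, so $\sigma(g')\le\nu\Delta+\sum_jp_j^*g'_j\le1$. Raising $g'$ to its maximum on each cluster increases every entry, and hence $\sigma$, by at most $\epsilon/3$.

Apply part 2 of Proposition 3.2 with $\eta=\epsilon/3$ to the vectors that are constant on clusters, and multiply the resulting set by $1+\epsilon/3$. This set is $\epsilon$-dominating because $(1+\epsilon/3)^2\le1+\epsilon$. ∎

Here $\ell$ depends on $\epsilon\Delta$. It is bounded independently of $K$ when the scenarios lie in a fixed compact metric space.

## 7. Lower Bounds

An algorithm knows $\mathcal U$, $\epsilon$ and the functions $u_k,z_k$, and may compute freely. It learns about $\mathcal X$ only through queries. A *query* is an extended-real-valued quasiconvex function $\psi$ on $\mathbb R^{n+1}$. The answer is its infimum over $\widehat{\mathcal X}$, together with an arbitrary minimizer if one exists.

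After minimizing out auxiliary variables, each of (4.1), (4.3) and the SOCPs of [14] is one query. At least one query is always needed in the worst case, since the output must be feasible.

### 7.1. Hidden Vertices

Let $\mathcal B$ be a nonempty family of nonempty subsets of $[n]$. With $e_j$ the unit vectors, define the following subsets of the standard simplex:
$$
\mathcal X_0=\operatorname{conv}\Bigl\{\frac1{|I|}\sum_{j\in I}e_j:I\in\mathcal B\Bigr\},\qquad\mathcal X_j=\operatorname{conv}(\mathcal X_0\cup\{e_j\}).
$$
A query *detects* $j$ if its value at some point of $\widehat{\mathcal X}_j$ is smaller than its value at every point of $\widehat{\mathcal X}_0$.

**Lemma 7.1.** *No query detects all elements of a set $I\in\mathcal B$.*

*Suppose also that $F>1+\epsilon$ on $\mathcal X_0$ and $F(e_j)\le1$ for all $j$. Then a correct deterministic algorithm, run on $\mathcal X_0$, detects every $j$. A randomized algorithm with success probability at least $2/3$ detects each $j$ with probability at least $1/3$.*

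*Proof.* Suppose each $j\in I$ is detected, at a point $a^j=t_j(e_j,1)+b^j$ with $b^j\in\widehat{\mathcal X}_0$. Necessarily $t_j>0$. The convex combination of the $a^j$ with weights proportional to $1/t_j$ lies in $\widehat{\mathcal X}_0$. By quasiconvexity, its value is at most $\max_j\psi(a^j)$, a contradiction.

If a query does not detect $j$, every valid answer for $\mathcal X_0$ is valid for $\mathcal X_j$. We can therefore make the runs on these two polytopes coincide until $j$ is detected. A correct output for $\mathcal X_0$ lies in $\mathcal X_0$, whereas a correct output for $\mathcal X_j$ does not. Both remaining claims follow. ∎

We will use one consequence of the convexity of $t\ln t$. For a random variable $\xi$ with finitely many values and $\beta>0$,

$$
\frac{\mathbb E[\xi e^{\beta\xi}]}{\mathbb E[e^{\beta\xi}]}\ge\frac1\beta\ln\mathbb E[e^{\beta\xi}]. \tag{7.1}
$$

### 7.2. Unrestricted Denominators

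**Theorem 7.2.** *Fix $\epsilon$ and any $\mathcal U$ satisfying (A4). Over all instances satisfying (A1)–(A3), the least worst-case number of queries with which a deterministic algorithm finds an $\epsilon$-optimal solution is exactly $N_\epsilon(\mathcal U)$.*

*Proof.* Theorem 5.1 gives the upper bound. For the lower bound we may assume $N:=N_\epsilon(\mathcal U)\ge2$.

For each $g\in B$, consider the $(N-1)$-tuples from $(1+\epsilon)B$ that have a member dominating $g$. These sets of tuples are compact and have empty intersection. Hence there are finitely many points $g^1,\dots,g^n\in B$ that cannot all be dominated by $N-1$ points of $(1+\epsilon)B$.

For nonempty $I\subseteq[n]$, let $g^I$ be the coordinatewise maximum of the $g^j$, $j\in I$. Put $\mathcal B=\{I:\sigma(g^I)>1+\epsilon\}$, which contains $[n]$. Define
$$
z_k(x)=\sum_jx_je^{\beta g_k^j},\qquad u_k(x)=\sum_jx_jg_k^je^{\beta g_k^j}.
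$$
Then $F(e_j)=\sigma(g^j)\le1$.

For each $x\in\mathcal X_0$ there is $I\in\mathcal B$ with $x_j\ge2^{-n}/n\ge4^{-n}$ for all $j\in I$. By (7.1),
$$\gamma(x)\ge g^I-\beta^{-1}n\ln4\cdot\mathbf 1.$$
Since $\mathcal B$ is finite, a sufficiently large $\beta$ makes $F>1+\epsilon$ on $\mathcal X_0$.

By Lemma 7.1, the sets detected by the queries cover $[n]$, and each nonempty detected set $I$ has $g^I\in(1+\epsilon)B$. These points $g^I$ dominate $g^1,\dots,g^n$, so there are at least $N$ queries. ∎

**Corollary 7.3.** *Let $\mathcal U$ be a fixed polytope. Let $r$ be the largest dimension of a face $\arg\max_{g\in B}c^Tg$ with $c$ strictly positive. The complexity in Theorem 7.2 is $\Theta(\epsilon^{-r})$.*

*Proof.* Every point of $B$ is dominated by a coordinatewise maximal point. Every such point of a polytope maximizes a linear function with strictly positive coefficients [12]. The linear spans of the faces in the statement therefore show that $\mathcal U$ has type $(r+1,0)$, and (3.1) gives the upper bound.

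Now take such a face of dimension $r$, with $\max_Bc^Tg=1$. If $g$ lies in this face and $g\le v\in(1+\epsilon)B$, then $c^T(v-g)\le\epsilon$. Hence $\|v-g\|_1\le\epsilon/\min_kc_k$, and covering the face takes $\Omega(\epsilon^{-r})$ points. ∎

### 7.3. Bounded Denominators

Fix $\kappa\ge2$. A *block* of length $L$ and width $J$ consists of numbers $\xi(a)\in[0,1]$ and $Z_k(a)\in[1,\kappa]$, for integers $0\le a<L$ and $k\in[J]$, with the following property. For some $\eta>\epsilon$, every pair of identically distributed, possibly dependent, random indices $a,a'$ satisfies

$$
\max_{k\in[J]}\frac{\mathbb E[\xi(a)Z_k(a)]}{\mathbb E[Z_k(a)]}\ge\mathbb E\,\xi(a)+\eta\,\mathbb E|a-a'|. \tag{7.2}
$$

The width can be increased by repeating a function $Z_k$. Blocks of length one exist trivially.

**Lemma 7.4.** *There are blocks with*

1. *$J=1$ and $L\ge\frac17\sqrt{\Lambda/\epsilon}$;*
2. *$J=L=\lceil1/(9\epsilon)\rceil$;*
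3. *$J=J(\delta)$ and $L\ge c(\delta)\epsilon^{-1+\delta}$, for each $\delta>0$, where $J(\delta)$ and $c(\delta)>0$ depend only on $\delta$.*

*Proof.* (1) Let $\beta=\min\{\ln\kappa,1/\epsilon\}\ge\Lambda/3$ and $h=4\sqrt{\epsilon/\beta}$. Take $L=\lfloor1/h\rfloor+1$, $\xi(a)=ah$ and $Z_1=e^{\beta\xi}$. By (7.1) and the concavity of the logarithm, the left side of (7.2) is at least
$$
\frac1\beta\,\mathbb E\ln\frac{e^{\beta\xi(a)}+e^{\beta\xi(a')}}2=\mathbb E\,\xi(a)+\frac1\beta\,\mathbb E\ln\cosh\frac{\beta h(a-a')}2.
$$
Convexity gives $\ln\cosh(it)\ge|i|\ln\cosh t$ for integers $i$. Also $\ln\cosh(\beta h/2)\ge\ln(1+2\beta\epsilon)>\beta\epsilon$, since $0<\beta\epsilon\le1$. This proves (7.2).

In the remaining cases we use two facts. The $k$th ratio in (7.2) equals $\mathbb E\,\xi+\operatorname{Cov}(\xi,Z_k)/\mathbb EZ_k$. Moreover, $\mathbb E|a-\mathbb Ea|\ge\frac12\mathbb E|a-a'|$.

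(2) Let $\xi(a)=9\epsilon a$. Let $Z_k(a)=2$ if $a\ge k$, and $Z_k(a)=1$ otherwise. For $k=\lfloor\mathbb Ea\rfloor+1$,
$$\operatorname{Cov}(\xi,Z_k)=\tfrac{9\epsilon}2\,\mathbb E|a-\mathbb Ea|.$$
Thus (7.2) holds with $\eta=9\epsilon/8$.

(3) Lemma A.1 provides vectors $\phi_a,\lambda_b$ in the unit ball of $\mathbb R^{J_0}$, where $J_0$ depends only on $\delta$. They satisfy $\langle\phi_a,\lambda_b\rangle\ge\mu$ for $a>b$ and $\langle\phi_a,\lambda_b\rangle\le-\mu$ for $a\le b$, with $\mu=c_0(\delta)L^{-\delta}$. Taking $b=\lfloor\mathbb Ea\rfloor$ gives
$$
\bigl\|\mathbb E[(a-\mathbb Ea)\phi_a]\bigr\|_2\ge\mathbb E\bigl[(a-\mathbb Ea)\langle\phi_a,\lambda_b\rangle\bigr]\ge\frac\mu2\,\mathbb E|a-a'|.
$$
Let $\xi(a)=a/L$, and use the $2J_0$ functions $(3\pm(\phi_a)_k)/2\in[1,2]$. Choosing the best coordinate and sign proves (7.2) with $\eta=\mu/(8L\sqrt{J_0})$. This exceeds $\epsilon$ for all $L$ below a constant multiple of $\epsilon^{-1/(1+\delta)}$, and $1/(1+\delta)\ge1-\delta$. ∎

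Let $d=\ell+s\ge2$. Partition the scenarios into groups $G_1,\dots,G_d$, the first $\ell$ of size $J$ and the last $s$ of size one. Define
$$\mathcal U_{\ell,s,J}:=\Bigl\{p\ge0:\sum_{k\in G_i}p_k=1/d,\ i\in[d]\Bigr\}.$$
Here $\sigma(g)=\frac1d\sum_i\max_{k\in G_i}g_k$, so this set has type $(\ell,s)$ with one piece. It is also a moment set. (For $d=1$ we have $T=1$, and there is nothing to prove.)

**Theorem 7.5.** *Consider randomized algorithms that find an $\epsilon$-optimal solution with probability at least $2/3$ on all instances with $1\le z_k\le\kappa$, where $\kappa\ge2$. Their worst-case number of queries obeys the following bounds.*

1. *For $\mathcal U_{\ell,s,J}$ with $J\ge\lceil1/(9\epsilon)\rceil$, it is at least $\frac13\,72^{1-d}\,T$.*
2. *For each $\delta>0$ there is $J$, independent of $\epsilon$, such that for $\mathcal U_{\ell,s,J}$ it is $\Omega(\epsilon^\delta T)$.*
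3. *For every fixed objective (6.2) with $d\ge2$, it is $\Omega(\epsilon^{-(d-1)/2})$. If $K-d+1\ge J(\delta)$, it is $\Omega(\epsilon^{-d/2+\delta})$.*

*The constants in parts 2 and 3 may depend on $\mathcal U$ and $\delta$.*

*Proof.* To each group $G_i$ with $i<d$, assign a block of width $|G_i|$, with length $L_i$ and data $\xi_i$ and $(Z_k)_{k\in G_i}$. An $\ell_1$ ball of radius $d-1$ in $\mathbb Z^{d-1}$ has at most $2^{d-1}\binom{2d-2}{d-1}\le8^{d-1}$ points. Greedy selection therefore gives a set
$$A\subseteq\prod_{i<d}\{0,\dots,L_i-1\},\qquad|A|\ge8^{1-d}\prod_{i<d}L_i,$$
whose elements are at pairwise $\ell_1$ distance at least $d$. We show that $|A|/3$ queries are necessary. This is trivial if $|A|=1$, so assume $|A|\ge2$.

Use one variable $x_a$ for each $a\in A$. For $k\in G_i$ with $i<d$, set
$$z_k(x)=\sum_ax_aZ_k(a_i),\qquad u_k(x)=\sum_ax_a\xi_i(a_i)Z_k(a_i).$$
For $k\in G_d$, set $z_k=1$ and $u_k(x)=\sum_ax_a\bigl(d-\sum_{i<d}\xi_i(a_i)\bigr)$. On the simplex, all ratios lie in $[0,d]$ and all denominators lie in $[1,\kappa]$. Also $F(e_a)=1$ for every $a$.

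Let $\mathcal B$ consist of all two-element subsets of $A$. Each $x\in\mathcal X_0$ is the common distribution of a random pair $a,a'$ of distinct elements of $A$. Let $\eta>\epsilon$ be the smallest of the blocks' constants. Summing (7.2) over the groups gives
$$F(x)\ge1+\frac\eta d\,\mathbb E\|a-a'\|_1>1+\epsilon.$$
By Lemma 7.1, each query detects at most one element, and each element is detected with probability at least $1/3$. So at least $|A|/3$ queries are needed.

For part 1, use blocks of kind 2 on the groups of size $J$ and blocks of kind 1 on the singletons. Then $\prod_{i<d}L_i\ge9^{1-d}T$. For part 2, replace kind 2 by kind 3 with parameter $\delta/d$.

For part 3, take $(\ell,s)=(1,d-1)$ and $|G_1|=K-d+1$. Use a block of kind 1 on $G_1$ for the first bound, and a block of kind 3 for the second. Replace each ratio $\gamma_k$, $k\in G_i$, by
$$\frac{\gamma_k}{d\,\omega_{d+1-i}}+\frac i{\omega_d},$$
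which leaves its denominator unchanged. The new ratios are ordered by group throughout the simplex. Hence the objective (6.2) equals the previous objective plus a constant $c\ge0$ that depends only on $\omega$. After division by $1+c$, Lemma 7.1 applies with tolerance $\epsilon/(1+c)$, and both bounds follow. ∎

## 8. Concluding Remarks

The exponent $K/2$ of [14] can be replaced by $\ell-1$ for moment sets of rank $\ell$. For denominators of bounded range, it can be replaced by $\ell+(s-1)/2$ for sets of type $(\ell,s)$ with $s\ge1$. Part 2 of Theorem 7.5 shows that the different costs of the two kinds of dimension are inherent in the query model. In general, a square-root gain on the $\ell$ shared dimensions is impossible, even if the leading constant may depend arbitrarily on $K$.

For unrestricted denominators, Theorem 7.2 determines the complexity of every ambiguity set. For bounded denominators and an arbitrary fixed ambiguity set, the exact exponent remains open. The lower bounds here count subproblems and make no claim about algorithms that inspect the inequalities defining $\mathcal X$.

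## References

[1] P. Assouad, *Plongements lipschitziens dans $\mathbb R^n$*, Bull. Soc. Math. France, 111 (1983).

[2] B. Awerbuch and R. Kleinberg, *Online linear optimization and adaptive routing*, J. Comput. System Sci., 74 (2008).

[3] A. Ben-Tal and A. Nemirovski, *Lectures on Modern Convex Optimization*, SIAM, 2001.

[4] A. Bose, A. Sinha, and T. Mai, *Scalable distributional robustness in a class of non-convex optimization with guarantees*, NeurIPS, 2022.

[5] D. Chakrabarty and C. Swamy, *Approximation algorithms for minimum norm and ordered optimization problems*, STOC, 2019.

[6] A. Charnes and W. W. Cooper, *Programming with linear fractional functionals*, Naval Res. Logist. Quart., 9 (1962).

[7] J.-P. Crouzeix and J. A. Ferland, *Algorithms for generalized fractional programming*, Math. Program., 52 (1991).

[8] E. Delage and Y. Ye, *Distributionally robust optimization under moment uncertainty with application to data-driven problems*, Oper. Res., 58 (2010).

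[9] D. Depetrini and M. Locatelli, *Approximation of linear fractional-multiplicative problems*, Math. Program., 128 (2011).

[10] S. Dey, C. Kim, and S. Mehrotra, *An algorithm for stochastic convex-concave fractional programs with applications to production efficiency and equitable resource allocation*, Optimization Online, 2022.

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58 (1963).

[12] H. Isermann, *Proper efficiency and the linear vector maximum problem*, Oper. Res., 22 (1974).

[13] V. Kaibel and S. Weltge, *Lower bounds on the sizes of integer programs without additional variables*, Math. Program., 154 (2015).

[14] C. Kim and S. Mehrotra, *Solution approaches to linear fractional programming and its stochastic generalizations using second order cone approximations*, SIAM J. Optim., 31 (2021).

[15] Y. Liu, R. Meskarian, and H. Xu, *Distributionally robust reward-risk ratio optimization with moment constraints*, SIAM J. Optim., 27 (2017).

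[16] M. Lubin, J. P. Vielma, and I. Zadik, *Mixed-integer convex representability*, Math. Oper. Res., 47 (2022).

[17] T. Matsui, *NP-hardness of linear multiplicative programming and related problems*, J. Global Optim., 9 (1996).

[18] S. Mittal and A. S. Schulz, *A general framework for designing approximation schemes for combinatorial optimization problems with many objectives combined into one*, Oper. Res., 61 (2013).

[19] C. H. Papadimitriou and M. Yannakakis, *On the approximability of trade-offs and optimal access of web sources*, FOCS, 2000.

[20] N. T. H. Phuong and H. Tuy, *A unified monotonic approach to generalized linear fractional programming*, J. Global Optim., 26 (2003).

[21] S. K. Stein, *The symmetry function in a convex body*, Pacific J. Math., 6 (1956).

## Appendix A. Proofs

### A.1. Proof of Proposition 3.2

The case $D=\{0\}$ is trivial. Both bounds increase with $d$, so we may assume that $D$ spans $W$ and $\dim W=d$.

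We begin with the classical averaging argument for a large symmetric subset [21]. We have
$$\int_W\operatorname{vol}\bigl(D\cap(2c-D)\bigr)\,dc=2^{-d}\operatorname{vol}(D)^2,$$
and the integrand vanishes outside $D$. So for some $c\in D$, the symmetric convex set $D_0=(D-c)\cap(c-D)$ has volume at least $2^{-d}\operatorname{vol}(D)$.

Among the points to be covered, choose a maximal family $b^i$ for which the sets $b^i+\frac\eta2D_0$ are disjoint. Put $v^i=b^i+\eta c\in(1+\eta)D$. By maximality, each point $g$ to be covered satisfies $b^i-g\in\eta D_0$ for some $i$. Then $v^i-g\in\eta(c+D_0)\subseteq\eta D$.

The sets $b^i+\frac\eta2(c+D_0)$ are disjoint and lie in $(1+\eta/2)D$. Each has volume at least $(\eta/4)^d\operatorname{vol}(D)$. Their number is therefore at most $(2+4/\eta)^d\le(6/\eta)^d$, which proves part 1.

In part 2 we have $\sigma(b^i)=1$, and monotonicity places these sets in $\{\sigma\ge1\}$. Their number is then at most
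$$\bigl((1+\eta/2)^d-1\bigr)(4/\eta)^d\le2d(2+4/\eta)^{d-1}\le2d(6/\eta)^{d-1}.\qquad∎$$

### A.2. Proof of Proposition 3.3

With $t=1/(za^q)$, constraint (3.2) reads
$$\mu u\le az\,(t^{1/q}-\nu t).$$
On the secant interval, $t^{1/q}-\nu t\ge\mu$. This proves part 1.

The concave function $t^{1/q}-\nu t$ takes equal values at the ends of the interval, so it attains its global maximum $M$ at a point $t_*$ of the interval. At that point $\nu t_*=t_*^{1/q}/q$ and $M=(1-1/q)t_*^{1/q}$. Let $Y$ be the random variable on the two endpoints with mean $t_*$. Then $\mu=\mathbb EY^{1/q}-\nu t_*$.

The function $\Psi(\lambda)=\ln\mathbb E(Y/t_*)^\lambda$ vanishes at $0$ and $1$. As in Hoeffding's lemma [11], $\Psi''$ is the variance of a variable with range $h$, so $\Psi''\le h^2/4$. Hence $\Psi(\lambda)\ge-\lambda(1-\lambda)h^2/8$ on $[0,1]$, and
$$
\frac\mu M=\frac{e^{\Psi(1/q)}-1/q}{1-1/q}\ge1+\frac{\Psi(1/q)}{1-1/q}\ge1-\frac{h^2}{8q}.
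$$
Since (3.2) implies $\mu u\le azM$, part 2 follows. ∎

### A.3. Separating Thresholds in Fixed Dimension

**Lemma A.1.** *For each $\delta>0$ there are $J_0$ and $c_0>0$ with the following property. For every $L\ge1$, the Euclidean unit ball of $\mathbb R^{J_0}$ contains vectors $\phi_a,\lambda_b$, $0\le a,b<L$, such that $\langle\phi_a,\lambda_b\rangle\ge c_0L^{-\delta}$ for $a>b$ and $\langle\phi_a,\lambda_b\rangle\le-c_0L^{-\delta}$ for $a\le b$.*

*Proof.* Choose an integer $r\ge1$ with $2\log_2(32r)/r\le\delta$. Put $M=2^r$, $\rho=1/(32r)$ and $J_0=2M$.

*One digit.* View a digit $i\in\{0,\dots,M-1\}$ as a string of $r$ bits. Index the coordinates of $\mathbb R^{2M-2}$ by the nonempty bit strings of length at most $r$. Let $X_i$ be the indicator vector of the nonempty prefixes of $i$. For each such prefix, let $Y_i$ have a nonzero entry at the string obtained by flipping the prefix's last bit. This entry is $+1$ if that bit was $0$, and $-1$ otherwise. Only the first differing bit contributes to an inner product, so
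$$\langle X_i,Y_j\rangle=\operatorname{sign}(i-j),\qquad\|X_i\|=\|Y_j\|=\sqrt r.$$

*Many digits.* Define vectors $\phi(w),\lambda(w)\in\mathbb R^{2M}$ for words $w$ of digits, starting with zero for the empty word. Given $w$, choose a linear isometry $U_w$ from $\mathbb R^{2M-2}$ into $\{\phi(w),\lambda(w)\}^\perp$, and set
$$\phi(wi)=\phi(w)+\rho^{|w|}U_wX_i,\qquad\lambda(wi)=\lambda(w)+\rho^{|w|}U_wY_i.$$
By induction, $\langle\phi(w),\lambda(w)\rangle=0$. Extending a word of length $t$ moves either vector by at most $2\sqrt r\rho^t$. In particular, all norms are at most $2\sqrt r$.

Let $A\ne A'$ be words of length $N$. Suppose their longest common prefix $w$ has length $t$ and is followed by the digits $i$ and $j$, respectively. Then $\langle\phi(wi),\lambda(wj)\rangle=\rho^{2t}\operatorname{sign}(i-j)$, so
$$
\langle\phi(A),\lambda(A')\rangle-\rho^{2t}\operatorname{sign}(i-j)=\langle\phi(A)-\phi(wi),\lambda(A')\rangle+\langle\phi(wi),\lambda(A')-\lambda(wj)\rangle.
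$$

The vector $\phi(A)-\phi(wi)$ is a sum of increments whose norms total at most $2\sqrt r\rho^{t+1}$. The increment added at a prefix $v$ is orthogonal to $\lambda(v)$. Since $A'$ and $v$ both extend $w$, we have $\|\lambda(A')-\lambda(v)\|\le4\sqrt r\rho^t$. The first term on the right is therefore at most $8r\rho^{2t+1}$ in absolute value. The same argument, with $\phi$ and $\lambda$ exchanged, bounds the second term.

The total error is at most $16r\rho^{2t+1}=\rho^{2t}/2$. Hence $\langle\phi(A),\lambda(A')\rangle$ has the sign of $i-j$ and absolute value at least $\rho^{2(N-1)}/2$.

Finally, choose $N$ with $M^{N-1}<2L\le M^N$, and identify integers with their $N$-digit expansions in base $M$. Set
$$\phi_a=\frac{\phi(2a)}{2\sqrt r},\qquad\lambda_b=\frac{\lambda(2b+1)}{2\sqrt r}.$$
The signs are as required. By the choice of $r$, we have $\rho^{2(N-1)}\ge(2L)^{-\delta}$, so the lemma holds with $c_0=2^{-\delta}/(8r)$. ∎
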